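# On the limit of blind source separation for deep nonlinear source mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Isomura and Toyoizumi showed that principal component analysis (PCA) followed by independent component analysis (ICA) recovers $N_s$ sources mixed by one random nonlinear layer of $N_f\gg N_s\gg1$ units. We determine how far this linear method reaches and prove that no method reaches further. We consider $L$ random nonlinear layers joined by normalized links with any fixed positive noise level; $L=1$ is the original model. One explicit number $\theta\in(0,1)$ governs the problem. Our first theorem shows that the PCA–ICA cascade has mean squared error $O(N_s/(N_f\theta^L)+1/N_s)$ per source, at depths that grow with the dimensions. Our second theorem shows that, for $L\ge2$, the observations contain only $O(N_f\theta^L+\log^7N_f)$ nats about the sources, even when all weights are known. Hence, for continuous sources with nonzero excess kurtosis of a common sign and layers of polynomial width, the blind linear cascade attains vanishing error if and only if the Bayes-optimal nonlinear decoder does. Both fail within a bounded number of layers of the depth $\log(N_f/N_s)/\log(1/\theta)$.

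## Introduction

Blind source separation (BSS) asks for the independent causes of a signal when the process that mixed them is unknown. For linear mixtures, PCA followed by ICA solves the problem [1,2]. For general nonlinear mixtures, independence does not determine the sources [3].

Isomura and Toyoizumi [4] found that high dimensionality can remove this obstacle. Their asymptotic linearization theorem concerns inputs $x=Bf(As+a)$ with Gaussian $A$ and $a$. For odd $f$ and symmetric sources, the leading principal components of $x$ equal a rotation of $s$, up to a squared error of order $N_s/N_f+1/N_s$ per source. This raises two questions. How many nonlinear stages can the method undo? When it fails, could a more powerful method succeed?

Earlier work gives partial answers to the first question. Mean-field theory describes how correlations decay through infinitely wide networks [5,6], and our number $\theta$ comes from that theory. At fixed depth and proportional widths, Wang, Wu and Fan [7] follow finitely many principal components through a network, and Schröder et al. [8] study linearizations of the feature covariance. Recovery from a noisy reading of the last layer of a deep ReLU network is studied in [9].

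The second question concerns information. Formulas for the mutual information of multilayer random models were proposed in [10,11] and proved for a class of such models in [12]. They hold at fixed depth and up to an error $o(N_f)$, whereas we need growing depth and an error below $N_s\ll N_f$. Bounds that allow arbitrary processing between noisy links [13] decay far too slowly, because suitably designed layers can correct errors.

Here we answer both questions for networks with noisy links. We first extend the linearization theorem to growing depth, with a nonasymptotic proof that also covers asymmetric sources and activations such as ReLU. We then prove a matching bound on the information that survives. Together, the two theorems give a necessary and sufficient condition for separation by any method.

## Results

### Deep generative process and linear encoder

The sources $s_1,\dots,s_{N_s}$ are independent, with zero mean, unit variance, and $\mathrm E|s_i|^p\le\mu_p<\infty$ for every $p$. Fix a noise level $\sigma\in(0,1)$. The sensory input $x\in\mathbb R^{N_x}$ is generated by

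$$y_1=f(As+a),\qquad v_l=h(y_l)+\sigma z_l,\qquad y_{l+1}=f(A_{l+1}v_l),\qquad x=By_L. \tag{1}$$

Each layer has $N_f$ units, and $f$ acts coordinatewise. The map $h(y)=\sqrt{(1-\sigma^2)N_f}\;y/|y|$ normalizes the transmitted power; $h(0)$ is a fixed vector of the same length. The $z_l$ are standard Gaussian vectors, drawn anew for each sample. The weights are independent centered Gaussians, drawn once, with variance $1/N_s$ in $A$ and $a$ and variance $1/N_f$ in $A_2,\dots,A_L$. For $L=1$, neither noise nor normalization occurs, and (1) is the model of [4].

We write $\mathrm E$ for the average over sources and noise at fixed weights, and $\mathbb E$ for the average over everything. Let $\xi$ be a standard Gaussian variable. We assume that $f$ is measurable, that $\mathbb E[\xi f(\xi)]\ne0$, and that one of the following holds:

- (i) $|f(t)-f(t')|\le C(1+|t-t'|)$ for all $t,t'$;
- (ii) $f$ is polynomially bounded and $\mathbb Ef(\xi)=0$.

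This includes ReLU, sigmoids, the sign function and odd powers. For standard Gaussians $\xi,\xi'$ with correlation $\rho$, put

$$\kappa(\rho)=(1-\sigma^2)\,\mathbb E[f(\xi)f(\xi')]\,/\,\mathbb E[f(\xi)^2].$$

This map has a unique fixed point $\rho_*\in[0,1)$ (see Methods). Define

$$\theta=\kappa'(\rho_*)\in(0,1),\qquad \eta=\frac{N_s}{N_f\,\theta^L}. \tag{2}$$

For odd $f$ we have $\rho_*=0$. Thus $\theta=2(1-\sigma^2)/\pi$ for the sign function, and $\theta=3(1-\sigma^2)/5$ for the cube.

The encoder uses the distribution of $x$ and never sees the weights. PCA returns the vector $u$ of the $N_s$ leading principal components, each scaled to unit variance; components of zero variance are set to zero. ICA then chooses an orthogonal matrix $\hat R$ that maximizes

$$\pm\sum_i\mathrm E\,G\big((Ru)_i\big),\qquad G''(t)=12\min(t^2,T^2),\quad G(0)=G'(0)=0. \tag{3}$$

This is the kurtosis contrast [2] with its curvature capped at a constant. The sign is that of the sources' excess kurtosis.

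### Deep linearization theorem

The role of $\eta$ can be seen informally. Each layer multiplies small differences in correlation by about $\theta$. The part of $y_L$ that is linear in $s$ therefore has total variance of order $N_f\theta^L$, shared among $N_s$ directions. If the rest has variance of order one per direction, the noise-to-signal ratio is $\eta$.

**Theorem 1 (deep linearization).** *Fix $m\ge1$ and $\delta>0$. Suppose that $L\le m\log N_s$ and that $B\ne0$ is a fixed matrix with $\|B\|^2\le m\|B\|_F^2/N_f$. With probability at least $1-\delta$ over the weights, there is an orthogonal matrix $\Omega$ such that*

$$\frac1{N_s}\mathrm E|u-\Omega s|^2\le C\Big(\eta+\frac1{N_s}\Big). \tag{4}$$

*Suppose also that the numbers $\mathrm Es_i^4-3$ have a common sign and magnitude at least $1/m$. Then, for a suitable constant $T=T(m,\mu_6)$, the same bound holds with $\hat Ru$ in place of $u$ and a signed permutation in place of $\Omega$. The constant $C$ depends only on $f,\sigma,m,\delta$ and $(\mu_p)$.*

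At $L=1$, this gives the rate of [4], without assuming symmetric or identically distributed sources or an odd activation. The condition on $B$ holds whenever $B^TB$ has bounded condition number.

### Information available to an arbitrary decoder

Theorem 1 uses only the linear part of each layer, so a nonlinear decoder might be expected to do much better. For example, with $f(t)=t^3$ the map $v\mapsto f(A_lv)$ is invertible, and weak noise appears to cost only a factor $1-\sigma^2$ per layer. In fact, the total information decays at least as fast as the linear part.

**Theorem 2 (information decay).** *For all $L\ge2$ and $N_f\ge2$, every $B$ and every source distribution,*

$$I(s;x\mid\text{weights})\le C\big(N_f\theta^L+\log^7N_f\big), \tag{5}$$

*where $C$ depends only on $f$ and $\sigma$.*

The proof shows that a long stack of random layers responds to an ensemble of inputs almost only through their overlaps. Adding a layer in front of the stack therefore amounts to applying $\kappa$ to those overlaps. Both theorems are proved in Methods.

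### The PCA–ICA cascade separates the sources whenever any decoder can

Let $\mathcal E_{\rm opt}$ be the minimum of $\mathbb E|\hat s-s|^2/N_s$ over all measurable functions $\hat s$ of $x$ and the weights.

**Corollary (achievability).** *Let $N_s\to\infty$ with $N_f\le N_s^m$ and arbitrary depths $L\ge2$. Assume the conditions of Theorem 1 on $B$ and on the kurtoses, and assume that the source densities are bounded by $m$. The following are equivalent:*

1. *$\mathcal E_{\rm opt}\to0$.*
2. *The error per source of the blind PCA–ICA cascade, up to a signed permutation, tends to zero in probability.*
3. *$\eta\to0$.*

*If instead $\eta\to\infty$, then $\mathcal E_{\rm opt}\to1$, which is the error of always guessing zero.*

Put $L_*=\log(N_f/N_s)/\log(1/\theta)$, so that $\eta=\theta^{L_*-L}$. The passage from accurate blind separation to complete failure takes a bounded number of layers around $L_*$.

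## Discussion

The linearization theorem of [4] gave a sufficient condition for one method and one nonlinear layer. For deep noisy mixtures, the corresponding condition is also necessary, for every method. Knowledge of the weights and unlimited computation gain only a bounded number of layers over a blind linear encoder. A similar coincidence of linear and information-theoretic thresholds is known for binary broadcasting on trees [14].

The results have several limits. The constant in (5) depends on $\sigma$, and no converse is claimed without noise. We bound the error averaged over sources and do not compute its leading constants, as [4] does for $L=1$. Finally, we use population statistics and a global maximizer of (3). Sample complexity and the convergence of Hebbian learning are not addressed.

## Methods

Write $d=N_s$ and $N=N_f$. Constants $C,c$, and those implied by $\lesssim$, do not depend on $d$, $N$ or the depth. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Hilbert–Schmidt norms. Rescale $f$ so that $\mathbb Ef(\xi)^2=1-\sigma^2$, which only rescales $x$.

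By the Hermite expansion, $\kappa$ is a power series with nonnegative coefficients, $\kappa'(0)>0$ and $\kappa(1)<1$. It therefore has a fixed point $\rho_*\in[0,1)$. By convexity, every chord from $\rho_*$ has slope at most $(\kappa(1)-\rho_*)/(1-\rho_*)<1$. So the fixed point is unique, $0<\theta<1$, and iterates converge geometrically. Since $\kappa$ is smooth on $[0,1-\sigma^2]$, multiplying the chord slopes gives

$$|\kappa^{\circ j}(\rho)-\rho_*|\lesssim\theta^j\qquad(0\le\rho\le1). \tag{6}$$

Set $\rho_l=\kappa^{\circ l}(0)$, $\theta_l=\kappa'(\rho_l)\le\theta$ and $c_l=\prod_{k<l}\theta_k$. By (6), $c_l\asymp\theta^l$.

### Proof of Theorem 1

We may assume that $d$ is large and that $\eta$ is below a small constant, since otherwise the claim is trivial. Put

$$\eta_l=\frac d{N\theta^l},\qquad \tau_l=\frac{\theta^l}{\sqrt d}+\frac1{\sqrt N},\qquad t_l=\theta^l+\eta_l\asymp\frac{d\tau_l^2}{c_l}.$$

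Then $\sum_{l\le L}\sqrt{\eta_l}\lesssim\sqrt\eta$ and $\sum_{l\le L}\sqrt{t_l}\lesssim1$.

Call an event *negligible* if its probability is $O(d^{-j})$ for every $j$. Such probabilities absorb powers of $\theta^{-L}\le d^C$. Write $O_*(\tau)$ for a random variable whose $L^p$ norm is $O(\tau)$ for each fixed $p$.

Set $v_0=\sqrt{N/d}\,(s,1)$. Then every unit of layer $l+1$ equals $f(w\cdot v_l/\sqrt N)$ for a standard Gaussian vector $w$. Let $\mathbb E_l$ average over the weights of layer $l+1$.

**Pairs of samples.** Let $\omega=(s,z_1,z_2,\dots)$, and let primes denote an independent sample passed through the same weights. The symbol $\equiv$ means equality up to a function of $\omega$ plus a function of $\omega'$. Define

$$R_l=v_l\cdot v_l'/N-\rho_l,\qquad \hat R_l=y_l\cdot y_l'/N-\rho_l,\qquad \Delta_l=|v_l|^2/N-1,$$

$$n_l=\sigma\big(h(y_l)\cdot z_l'+z_l\cdot h(y_l')+\sigma z_l\cdot z_l'\big)/N.$$

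We linearize these kernels by Taylor expansion, in the manner of [15]. The expectation of a polynomially bounded function under $\mathcal N(0,\Sigma)$ is smooth in $\Sigma$ near any positive definite $\Sigma_0$, as one sees by differentiating the density. Its first-order remainder is $O(\|\Sigma-\Sigma_0\|^2(1+\|\Sigma\|)^C)$ for all $\Sigma\ge0$, uniformly over compact sets of $\Sigma_0$.

**Lemma 1.** *The variables $R_l$, $\Delta_l$ and $|h(y_{l+1})-y_{l+1}|/\sqrt N$ are $O_*(\tau_l)$. Moreover,*

$$\mathbb E_l\hat R_{l+1}\equiv\theta_lR_l+O_*(\tau_l^2),\qquad R_{l+1}\equiv\hat R_{l+1}+n_{l+1}+O_*(\tau_l^2). \tag{7}$$

*Proof.* Let $\nu_0=d^{-1/2}$, let $\nu_l=N^{-1/2}$ for $l\ge1$, and let $q=|y_{l+1}|^2/((1-\sigma^2)N)$. By Rosenthal's inequality, $R_0=O_*(\nu_0)$, and each of $\Delta_l$, $q-1$, $n_{l+1}$ and $\hat R_{l+1}-\mathbb E_l\hat R_{l+1}$ is $O_*(\nu_l)$. Also $|h(y_{l+1})-y_{l+1}|\le\sqrt N|q-1|$.

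Taylor expansion shows that $\mathbb E_l\hat R_{l+1}$ equals $\theta_lR_l$, plus a bounded multiple of $\Delta_l+\Delta_l'$, plus a remainder quadratic in $(R_l,\Delta_l,\Delta_l')$. With $\bar q=|q-1|+|q'-1|$, normalization gives

$$R_{l+1}=\hat R_{l+1}+n_{l+1}-\tfrac12\rho_{l+1}(q+q'-2)+O\big(\bar q\,|\hat R_{l+1}|+\bar q^2\big).$$

Thus $|R_{l+1}|\le\theta|R_l|+CR_l^2+O_*(\nu_l)$. Outside a negligible event, $|R_0|$ and all the $O_*(\nu_l)$ terms are at most $d^{-1/3}$, and induction gives $|R_l|\le d^{-1/4}$. The recursion then has multiplier $\theta+Cd^{-1/4}$. Since $L\lesssim\log d$, iterating it gives $R_l=O_*(\tau_l)$. Substitution in the two expansions gives (7). ∎

**A single unit.** Let $g=w\cdot v_l/\sqrt N$. Put $\bar g=\mathrm Eg$ if $\rho_l>0$, and $\bar g=0$ if $\rho_l=0$. With $g^\circ=g-\bar g$, write

$$f(g)=\gamma(\bar g)g^\circ+r,\qquad \gamma(b)=\frac{\mathbb E[\xi f(b+\sqrt{1-\rho_l}\,\xi)]}{\sqrt{1-\rho_l}}. \tag{8}$$

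This is a conditional form of the split into signal and residual in [4]. If $\rho_l>0$, then $\rho_l\ge\rho_1>0$ and assumption (i) holds. Hence $\gamma(\bar g)$ is bounded in all cases. The Hermite expansion gives $\mathbb E\gamma(\sqrt{\rho_l}\,\xi)^2=\theta_l$. We need two further facts.

(a) *Outside a negligible event, $f(g)$ and $r$ have variance at most $C$ over $\omega$.*

For a fixed integer $k$, both standard deviations are at most $C(1+\|g^\circ\|_{L^{2k}(\omega)}^k)$. As a function of $w$, the norm $\|g^\circ\|_{L^{2k}(\omega)}$ has bounded mean. The linear map $w\mapsto g^\circ$ has bounded norm into $L^{4k}$. Its squared norm into $L^2$ is at most $(\mathrm ER_l^2)^{1/2}$, which is at most $d^{-1/4}$ outside a negligible event. By interpolation, its norm into $L^{2k}$ is $O(d^{-c})$. Gaussian concentration proves (a).

(b) $\mathbb E_l[rr']\equiv O_*(\tau_l^2)$.

By Lemma 1, the covariance of $(\bar g,g^\circ,g^{\circ\prime})$ over $w$ is $\mathrm{diag}(\rho_l,1-\rho_l,1-\rho_l)+O_*(\tau_l)$. Expand at this diagonal matrix, omitting $\bar g$ if $\rho_l=0$. Only the entry $\mathrm{Cov}(g^\circ,g^{\circ\prime})$ depends on both samples. Its coefficient is proportional to $\mathbb E\big(\mathbb E[g^\circ r\mid\bar g]\big)^2$ at the diagonal matrix, which vanishes by the choice of $\gamma$.

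**Operators.** Let $\mathcal H$ be the Hilbert space of centered square-integrable functions of $\omega$. For a random vector $y$, let $[y]$ map the $i$-th basis vector to $y_i-\mathrm Ey_i\in\mathcal H$. Put

$$S=[s],\quad P=SS^*,\quad Q=I-P,\quad \Phi_l=\sqrt{\tfrac d{Nc_l}}\,[y_l],\quad V_l=\sqrt{\tfrac d{Nc_l}}\,[v_l].$$

Then $V_0V_0^*=P$. The operators $\Phi_l\Phi_l^*$ and $V_lV_l^*$ are the compressions to $\mathcal H$ of the kernels $(d/c_l)\hat R_l$ and $(d/c_l)R_l$. Compression removes the terms ignored by $\equiv$, and the Hilbert–Schmidt norm of a compressed kernel is at most its $L^2$ norm.

Scale $M=B^TB$ so that $\mathrm{tr}M=N$; then $\|M\|\le m$. The nonzero coordinates of $u$ are the leading unit eigenvectors of $K=\Phi_LM\Phi_L^*$.

**The signal.** We show that

$$\mathbb E\|KS-S\|_F^2\lesssim d\eta+1. \tag{9}$$

Multiply (7) by $s\cdot s'$ and average. The ignored terms and $n_{l+1}$ drop out. Summing over layers shows that $\mathbb E\|\Phi_l^*S\|_F^2$ and $\mathbb E\|V_l^*S\|_F^2$ are $d+O(\sqrt d\sum_kt_k)=O(d)$.

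Given the earlier weights, the columns $\phi_i$ of $\Phi=\Phi_{l+1}$ are independent and identically distributed. Their mean $\bar\phi$ satisfies $N|\bar\phi|^2=O_*(t_l)$, because $\mathbb E_lf(g)$ depends on $\omega$ only through $\Delta_l$. The off-diagonal part $M^\circ$ of $M$ satisfies $\|M^\circ\|_F^2+|M^\circ\mathbf 1|^2\lesssim N$. By (7),

$$\mathbb E_l[\Phi M\Phi^*]=\mathbb E_l[\Phi\Phi^*]+(\mathbf 1^TM^\circ\mathbf 1)\,\bar\phi\otimes\bar\phi$$

differs from $V_lV_l^*$ by $O_*(t_l)$ in Hilbert–Schmidt norm.

To bound the fluctuation, treat the diagonal of $M$ as a sum of independent terms. In the off-diagonal part, write each $\phi_i$ as $\bar\phi$ plus a centered vector; terms containing different sets of centered vectors are orthogonal. This gives

$$\mathbb E\big\|(\Phi M\Phi^*-\mathbb E_l[\Phi M\Phi^*])S\big\|_F^2\lesssim N\,\mathbb E\big[|\phi_1|^2(|S^*\phi_1|^2+|S^*\phi_2|^2)\big]\lesssim d\eta_l.$$

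The last step uses $\mathbb E|S^*\phi_i|^2\lesssim d/N$ and fact (a), which gives $|\phi_1|^2\lesssim\eta_l$ outside a negligible event.

Finally, when the kernel $(d/c_l)n_l$ is applied to $S$, only its term $z_l\cdot h(y_l')$ survives. The result has squared norm $\sigma^2(d/(Nc_l))\|V_l^*S\|_F^2$, whose mean is $O(d\eta_l)$.

Apply these bounds with the identity in place of $M$ at the intermediate layers. The triangle inequality bounds the square root of the left side of (9) by $C\sum_l(t_l+\sqrt{d\eta_l})$, which proves (9).

**The residual.** For $\varepsilon\in(0,1]$, define the norm

$$\|X\|_\varepsilon=\inf\{\|X_1\|+\varepsilon\|X_2\|_F:\ X=X_1+X_2\}.$$

The infimum is attained by clipping singular values, so we may require $\|X_1\|_F\le\|X\|_F$. We show that

$$\mathbb E\|Q\Phi_L\|_\varepsilon\lesssim\sqrt\eta+\sqrt\varepsilon. \tag{10}$$

By (8),

$$\Phi_{l+1}=V_lW\Gamma/\sqrt{N\theta_l}+\Phi^r.$$

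Here $W$ has the weight vectors $w_i$ as columns, $\Gamma=\mathrm{diag}(\gamma(\bar g_i))$, and $\Phi^r$ collects the scaled, centered residuals.

By (b), each off-diagonal entry of $(\Phi^r)^*\Phi^r$ has second moment $O(t_l^2/N^2)$. By (a), each diagonal entry is at most $C\eta_l$ outside a negligible event. The singular values $\lambda_i$ of $\Phi^r$ therefore satisfy $\mathbb E\sum_i(\lambda_i^2-C\eta_l)_+^2\lesssim t_l^2$. Clip them at $\sqrt{C\eta_l}+\sqrt{\varepsilon t_l}$. Each excess is at most $(\lambda_i^2-C\eta_l)_+/\sqrt{\varepsilon t_l}$, so

$$\mathbb E\|\Phi^r\|_\varepsilon\lesssim\sqrt{\eta_l}+\sqrt{\varepsilon t_l}.$$

If $\rho_l=0$, the matrix $\Gamma$ is constant. Otherwise it depends on $W$ only through the components along $e=\mathrm Ev_l/|\mathrm Ev_l|$. Resample these components in the factor $W$, making it independent of $\Gamma$. The change in the linear term has mean squared Hilbert–Schmidt norm $O(\mathbb E|V_le|^2)=O(t_l)$. Indeed, $v_l\cdot\mathrm Ev_l/N-\rho_l$ is the average of $R_l$ over $\omega'$, and $|\mathrm Ev_l|^2\ge N\rho_l/2$ outside a negligible event.

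For fixed $X,\Gamma$ and a standard Gaussian matrix $W$, the Chevet–Gordon inequality and a direct calculation give [16, Proposition 10.1]

$$\mathbb E\|XW\Gamma\|\le\|X\|\|\Gamma\|_F+\|X\|_F\|\Gamma\|,\qquad \mathbb E\|XW\Gamma\|_F^2=\|X\|_F^2\|\Gamma\|_F^2.$$

Apply these to the two parts of $QV_l$. We have $\|\Gamma\|\lesssim1$, $\|V_l\|_F^2\lesssim N\eta_l$ and $\mathbb E_l\|\Gamma\|_F^2=N\theta_l(1+O(|\mathrm ER_l|))$. Hence

$$\mathbb E\|Q\Phi_{l+1}\|_\varepsilon\le(1+Cd^{-1/4})\,\mathbb E\|QV_l\|_\varepsilon+C(\sqrt{\eta_l}+\sqrt{\varepsilon t_l}).$$

The same bound holds for $QV_{l+1}$. Normalization adds $O_*(\sqrt{t_l})$ in Hilbert–Schmidt norm by Lemma 1, and noise adds $O(\sqrt{\eta_l})$ in operator norm because $[z_{l+1}]$ is an isometry. Since $QV_0=0$, iteration proves (10).

**The principal subspace.** Take $\varepsilon$ and the upper bound on $\eta$ to be small constants depending on $\delta$. By (9), (10) and Markov's inequality, two statements hold with probability at least $1-\delta$. First, $\|KS-S\|_F^2\lesssim d\eta+1$. Second, $Q\Phi_LM^{1/2}$ is an operator of norm at most $1/2$ plus one of bounded Hilbert–Schmidt norm. Since $\|K-P-QKQ\|_F\le2\|KS-S\|_F$, we obtain

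$$K=P+X+Y,\qquad 0\le X\le Q/4,\qquad \|Y\|_F^2\lesssim d\eta+1.$$

We finish with the standard curvature argument [17]. Let $\hat P$ project onto the span of the $u_i$, and let $\ell=d-\mathrm{tr}P\hat P$. Then $\mathrm{tr}\,Q\hat P\le\ell$ and $\|\hat P-P\|_F^2\le2\ell$. Since $\mathrm{tr}K(\hat P-P)\ge0$,

$$\tfrac34\ell\le\mathrm{tr}(P+X)(P-\hat P)\le\|Y\|_F\sqrt{2\ell}.$$

Thus $\ell\lesssim d\eta+1$. The singular values of $\mathrm E[us^T]$ lie in $[0,1]$, and their squares sum to $d-\ell$. Choosing $\Omega$ as its orthogonal polar factor gives $\mathrm E|u-\Omega s|^2\le2\ell$, which proves (4).

**The ICA step.** We may take $\Omega=I$. Put $e=u-s$ and $b^2=\mathrm E|e|^2$. Let $J_u(R)$ denote (3), and let $J_s(R)$ denote the same contrast applied to $s$.

Given an orthogonal $R$, extend the positions with $R_{ij}^2>1/2$ to a signed permutation $\Pi$ with $\Pi_{ij}R_{ij}\ge0$. Every row then satisfies $|R_i-\Pi_i|^2\le4(1-\sum_jR_{ij}^4)$. Additivity of cumulants gives

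$$\pm\sum_i\big(\mathrm E(\Pi s)_i^4-\mathrm E(Rs)_i^4\big)\ge\frac1m\Big(d-\sum_{ij}R_{ij}^4\Big)\ge\frac{\|R-\Pi\|_F^2}{4m}.$$

Let $H(t)=t^4-G(t)$. Along a great circle $r(t)$ starting at $\Pi_i$, the function $\mathrm EH(r(t)\cdot s)$ has zero initial derivative, by independence. Its second derivative is $O(T^{-2})$, by the sixth-moment bound. For a large constant $T$, therefore, $J_s(\Pi)-J_s(R)\ge\|R-\Pi\|_F^2/(8m)$.

Since $G''$ is bounded, $(J_u-J_s)(R)-(J_u-J_s)(\Pi)$ equals, up to sign,

$$\mathrm E\big[(G'(Rs)-G'(\Pi s))\cdot Re\big]+\mathrm E\big[G'(\Pi s)\cdot(R-\Pi)e\big]+O(b^2).$$

Both expectations are $O(b\|R-\Pi\|_F)$. For the second, use that $e$ is centered and that $G'(\Pi s)$ has independent coordinates of bounded variance. At $R=\hat R$ we have $J_u(R)\ge J_u(\Pi)$, so $\|\hat R-\Pi\|_F\lesssim b$. Hence $\mathrm E|\hat Ru-\Pi s|^2\lesssim b^2$. ∎

### Proof of Theorem 2

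Each link has capacity at most $N\log(1/\sigma)$. We may therefore assume that $N$ is large and $L\ge3$.

**Clipping.** Let $C_1=2\sup_{1/2\le t\le2}\mathbb Ef(\sqrt t\,\xi)^4$. For $g\in\mathbb R^N$, let $\tilde f(g)$ be $f(g)$ with its coordinates clipped at the largest level, possibly infinite, for which $\sum_i\tilde f_i(g)^4\le C_1N$. We first study the layers

$$v\mapsto h(\tilde f(Av))+\sigma z,$$

where $A$ now denotes an $N\times N$ weight matrix. Clipping is removed at the end.

**Measuring information by norms.** The outcome $o$ of $k\ge1$ such layers consists of their weights and their final output. Let $\pi_k(v,o)$ be its density given the input $v$. The reference measure $do$ is the law of the weights times Lebesgue measure.

For a unit vector $e$, independent standard Gaussian vectors $\zeta,z$, and parameters $0\le a\le b\le1$ and $1\le\alpha\le2$, define

$$F_k(a,b,\alpha)=\log\int\Big\|\mathbb E_z\,\pi_k\big(\sqrt{aN}\,e+\sqrt{b-a}\,\zeta+\sqrt{1-b}\,z,\ o\big)\Big\|_{L^\alpha(\zeta)}do. \tag{11}$$

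This is $1-1/\alpha$ times Sibson's information [18] of order $\alpha$ between $\zeta$ and $o$. It is nonnegative and vanishes at $\alpha=1$. Put $D_k=F_k(0,1,2)$.

For orthogonal $O$, replacing $\pi_k(\cdot,o)$ by $\pi_k(O\,\cdot,o)$ leaves integrals over $o$ unchanged, since $AO$ has the law of $A$. By Jensen's inequality, we obtain an upper bound if we *insert an independent random rotation* and include it among the variables of the $L^\alpha$ norm.

We use Nelson's hypercontractive inequality [19], following the idea of Ahlswede and Gács [20] that such inequalities control the loss of information. If $g,g'$ are standard Gaussian vectors with coordinatewise correlation $\varrho$, then for $\psi\ge0$ and $\lambda\ge0$,

$$\big\|\mathbb E[\psi(g')\mid g]\big\|_{1+\lambda}\le\|\psi\|_{1+\varrho^2\lambda},\qquad \mathbb E[\psi(g)\psi(g')]\le\|\psi\|_{1+|\varrho|}^2. \tag{12}$$

The first inequality gives, for $a\le b\le b'$ with $a<b'$,

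$$F_k(a,b,1+\lambda)\le F_k\Big(a,b',1+\lambda\frac{b-a}{b'-a}\Big). \tag{13}$$

Hölder's inequality gives, for $\lambda\le\lambda'$,

$$F_k(a,b,1+\lambda)\le(1+\lambda')\frac\lambda{\lambda'}\,F_k(a,b,1+\lambda'). \tag{14}$$

Given the weights, the output is a mixture of laws $\mathcal N(c,\sigma^2I)$ with $|c|^2\le N$. If $\varphi$ is the density of $\mathcal N(0,\sigma^2I)$, convexity gives $\int\pi_k^\alpha\varphi^{1-\alpha}do\le e^{\alpha(\alpha-1)N/(2\sigma^2)}$. By Hölder's inequality again,

$$F_k(a,b,1+\lambda)\le\lambda N/(2\sigma^2). \tag{15}$$

**Gaussian replacement.** Two elementary facts let us pass from spheres to Gaussians.

First, if $|c-c'|\lesssim N^{-1/2}$ and $\nu\ge\sigma^2$, the density of $\mathcal N(c,\nu I)$ is at most $C$ times that of $\mathcal N(c',(\nu+1/N)I)$. The largest ratio is $(1+1/(N\nu))^{N/2}e^{N|c-c'|^2/2}$.

Second, let $w_1,w_2$ be a uniform orthonormal pair in a subspace of codimension at most two. It can be coupled with independent standard Gaussians $g_1,g_2\in\mathbb R^N$ so that $|g_i-\sqrt Nw_i|\le N^{-1/2}$ on an event of probability at least $N^{-C}$ that is independent of the pair. To see this, obtain the pair by applying Gram–Schmidt to the projections of the $g_i$. The remaining coefficients, at most seven, are Gaussian or chi variables, independent of one another and of the pair. Their densities are bounded below near $0$ and $\sqrt N$, respectively.

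Consequently, inside a Gaussian average of a nonnegative function we may replace $\sqrt Nw_i$ by $g_i$ and move the center by $O(N^{-1/2})$. The cost is an extra $1/N$ in the variance and a factor $N^C$ in moments over the $w_i$. We call this *Gaussian replacement*.

**A crude bound.** Put $\bar\pi_k(c,o)=\mathbb E\pi_k(c+\sigma z,o)$, so that

$$\pi_{k+1}(v,(A,o))=\bar\pi_k\big(h(\tilde f(Av)),o\big).$$

The first argument on the right has squared length $(1-\sigma^2)N$. Insert a uniform rotation, use Gaussian replacement, and apply (13). This gives

$$F_{k+1}(0,1,1+\lambda)\le F_k(0,1-\sigma^2-1/N,1+\lambda)+C\log N\le F_k\big(0,1,1+(1-\sigma^2)\lambda\big)+C\log N.$$

Iterating and using (15),

$$D_k\lesssim N(1-\sigma^2)^k+k\log N. \tag{16}$$

The next lemma is the key to improving the rate from $1-\sigma^2$ to $\theta$.

**Lemma 2.** *Let $\varepsilon_k=((D_k+\log N)/N)^{1/16}$ be smaller than a suitable constant. Suppose that $0\le a\le b\le1-\sigma^2/2$ or that $(a,b)=(0,1)$. Then*

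$$F_{k+1}(a,b,\alpha)\le\sup F_k(a',b',\alpha)+C(\varepsilon_kD_k+\log N),$$

*where the supremum is over $0\le a'\le b'\le1-\sigma^2$ with $|a'-\kappa(a)|+|b'-\kappa(b)|\le C\varepsilon_k$.*

*Proof. Step 1: overlaps.* Let $v$ be the input in (11). Let $v'$ share its $\zeta$ but have an independent $z$, and let $v''$ be an independent copy of $v$. Put $y=h(\tilde f(Av))/\sqrt N$, and define $y',y''$ using the same $A$. For small $\varepsilon$, except with probability $Ce^{-cN\varepsilon^8}$,

$$y\cdot y'=\kappa(b)+O(\varepsilon),\qquad y\cdot y''=\kappa(a)+O(\varepsilon). \tag{17}$$

If $b=1$, the first identity is exact. Otherwise, except with probability $Ce^{-cN\varepsilon^2}$, the Gram matrix of $(v,v')/\sqrt N$ is within $\varepsilon$ of the nonsingular matrix with diagonal entries $1$ and off-diagonal entries $b$.

Let $f_\varepsilon$ be $f$ clipped at $1/\varepsilon$, and apply Hoeffding's inequality over the rows of $A$. Except with the stated probability, the empirical second moments and cross moment of $f_\varepsilon(Av),f_\varepsilon(Av')$ are within $\varepsilon$ of their means, and the empirical fourth moments are at most $C_1$. The clipping levels of $\tilde f$ are then at least $1/\varepsilon$, so $|\tilde f-f_\varepsilon|^2\le C_1\varepsilon^2N$ at both inputs. Replacing $f_\varepsilon$ by $f$ changes the means by $O(\varepsilon)$, and these means are Lipschitz in the Gram matrix. This proves the first identity. The second is proved in the same way.

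*Step 2: coordinates.* Let $m_1=\mathbb E[y\mid A]$ and $m_2=\mathbb E[y\mid A,\zeta]$. The products $y\cdot m_1$, $m_2\cdot m_1$ and $|m_1|^2$ are conditional expectations of the bounded variable $y\cdot y''$. Likewise, $y\cdot m_2$ and $|m_2|^2$ are conditional expectations of $y\cdot y'$. By (17) and Markov's inequality, they equal $\kappa(a)+O(\varepsilon)$ and $\kappa(b)+O(\varepsilon)$, respectively, except with probability $C\varepsilon^{-1}e^{-cN\varepsilon^8}$.

To avoid degeneracy, put $\hat m_i=m_i+\sqrt\varepsilon\,n_i$, where $n_1,n_2$ are independent uniform unit vectors. With the same bound on the exceptional probability, the $n_i$ have inner products $O(\varepsilon)$ with each other and with $y,y',m_1,m_2$. The Gram matrix of $\hat m_1,\hat m_2$ is then at least $\varepsilon I/2$. The vector $y-\hat m_2$ has inner product $O(\varepsilon)$ with both $\hat m_i$, and $(y-\hat m_1)\cdot\hat m_1=O(\varepsilon)$.

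It follows that the projections of $y$ onto $\mathrm{span}(\hat m_1)$ and $\mathrm{span}(\hat m_1,\hat m_2)$ are $m_1+O(\sqrt\varepsilon)$ and $m_2+O(\sqrt\varepsilon)$. The same holds for $y'$.

Let $e_1,e_2$ be the Gram–Schmidt basis of $\hat m_1,\hat m_2$. Note that $e_1$ does not depend on $\zeta$. Write $y=r_1e_1+r_2e_2+r_3w$, where $r_3\ge0$ and $w$ is a unit vector orthogonal to $e_1,e_2$, and decompose $y'$ in the same way. Choose $\varepsilon$ to be a large constant times $\varepsilon_k^2$. Then, except with probability $e^{-2D_k}$,

$$|r_1^2-\kappa(a)|+|r_1^2+r_2^2-\kappa(b)|+|r_3r_3'\,w\cdot w'|\le C\varepsilon_k. \tag{18}$$

*Step 3: a conditional second moment.* Fix $A,n_1,n_2$. Partition the sphere $r_1^2+r_2^2+r_3^2=1-\sigma^2$ into $O(N^2)$ cells of diameter at most $1/N$. For a given cell, let

$$Z=\mathbb E\big[\bar\pi_k(\sqrt Ny,o)\,\mathbf 1\{r\in\text{cell}\}\ \big|\ \zeta\big].$$

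By the triangle inequality, $e^{F_{k+1}(a,b,\alpha)}$ is at most the sum over cells of $\int\|Z\|_{L^\alpha(\zeta)}do$, averaged over $A,n_1,n_2$.

Insert a uniform rotation $O$ that fixes $e_1$, replacing $y$ by $Oy$ inside $\bar\pi_k$. The vector $\tilde e=Oe_2$ is uniform on the unit sphere of $e_1^\perp$ and independent of $\zeta$. Choose a point $\bar r$ within $O(1/N)$ of the cell with $|\bar r|^2=1-\sigma^2-2/N$. Put $\nu=\bar r_3^2+\sigma^2+1/N$ and

$$\Psi_p=\Big\|\pi_k\big(\sqrt N(\bar r_1e_1+\bar r_2\tilde e)+\sqrt\nu\,z,\ o\big)\Big\|_{L^p(z)}.$$

Condition on $(\zeta,\tilde e)$, and write $Z^2$ as an average over the pair $(y,y')$. For each such pair, $(Ow,Ow')$ is a uniformly rotated pair orthogonal to $e_1$ and $\tilde e$. Gaussian replacement turns the two arguments of $\pi_k$ into Gaussian vectors with the center displayed above, variance $\nu$ and correlation $\varrho=\bar r_3^2\,w\cdot w'/\nu$. By (12), the pair contributes at most $N^C\Psi_{1+|\varrho|}^2$. Hence

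$$\mathbb E[Z^2\mid\zeta,\tilde e]\le N^C\big(\Psi_{1+C\varepsilon_k}^2+p_\zeta\Psi_2^2\big),$$

where $p_\zeta$ is the conditional probability that (18) fails. The first term is needed only for cells in which (18) can hold. Since $\alpha\le2$ and $\tilde e$ is independent of $\zeta$,

$$\|Z\|_{L^\alpha(\zeta,O)}\le N^C\Big(\|\Psi_{1+C\varepsilon_k}\|_{L^\alpha(\tilde e)}+(\mathbb E_\zeta p_\zeta)^{1/2}\|\Psi_2\|_{L^2(\tilde e)}\Big). \tag{19}$$

*Step 4: integration.* Set $a'=\bar r_1^2$ and $b'=\bar r_1^2+\bar r_2^2$, so that $\nu+1/N=1-b'$. Gaussian replacement of $\sqrt N\tilde e$ gives

$$\int\|\Psi_1\|_{L^\alpha(\tilde e)}do\le N^Ce^{F_k(a',b',\alpha)}.$$

Inserting a uniform rotation of all of $\mathbb R^N$ and then using Gaussian replacement gives $\int\|\Psi_2\|_{L^2(\tilde e)}do\le N^Ce^{D_k}$.

Interpolation gives $\Psi_{1+C\varepsilon_k}\le\Psi_1^{1-t}\Psi_2^t$ with $t\le2C\varepsilon_k$. By Hölder's inequality, the first term of (19) therefore integrates to at most $N^C\exp(F_k(a',b',\alpha)+C\varepsilon_kD_k)$. After averaging over $A,n_1,n_2$, the second term integrates to at most $N^Ce^{-D_k}e^{D_k}$. Summing over cells proves the lemma. ∎

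**Iteration.** Let $k_{\max}$ be the largest $k$ with $N\theta^k\ge\log^7N$. We claim that

$$D_k\lesssim N\theta^k\qquad(k\le k_{\max}). \tag{20}$$

In this range $k\lesssim\log N$, and (16) gives $\varepsilon_k\le Ce^{-ck}$. For $k$ above a large constant, put $q_k=k^{-2}$ and

$$\beta_k=q_k^{-2}\sup\big\{F_k(a,a+q_k,1+q_k):\ a\ge0,\ |a-\rho_*|\le q_k\big\}.$$

If $|a-\rho_*|\le q_k$, $b-a\le q_k$ and $\lambda(b-a)\le q_k^2$, then (13) and (14) give

$$F_k(a,b,1+\lambda)\le(1+q_k)\,\lambda(b-a)\,\beta_k. \tag{21}$$

Apply Lemma 2 to the definition of $\beta_{k+1}$. For large $k$, the resulting overlaps satisfy $|a'-\rho_*|\le q_k$ and $b'-a'\le\theta(1+Cq_k)q_{k+1}\le q_k$. By (21),

$$\beta_{k+1}\le\theta(1+Ck^{-2})\beta_k+Ck^4(\varepsilon_kD_k+\log N). \tag{22}$$

Next apply Lemma 2 to $D_k$ a total of $j=\lceil5\log k/\log(1/\theta)\rceil$ times, starting from $(a,b)=(0,1)$. Since $\kappa$ is Lipschitz on $[0,1-\sigma^2]$, the accumulated error in the overlaps is at most $C^je^{-c(k-j)}\le\theta^j$ for large $k$. By (6), both overlaps end within $C\theta^j\le Ck^{-5}$ of $\rho_*$. So (21) applies with $\lambda=1$, and

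$$D_k\le C\theta^j\beta_{k-j}+C\sum_{i=k-j}^{k-1}(\varepsilon_iD_i+\log N). \tag{23}$$

Let $\beta_k^*$ and $D_k^*$ be the maxima of $\beta_i/(N\theta^i)$ and $D_i/(N\theta^i)$ over $i\le k$. By (15), both are bounded when $k$ is bounded. For larger $k$, (23) gives $D_k^*\le C\beta_k^*+\frac12D_k^*+C$, so $D_k^*\lesssim\beta_k^*+1$. Also $k^4\log N/(N\theta^k)\lesssim k^{-2}$. Then (22) gives

$$\beta_{k+1}^*+1\le(1+Ck^{-2})(\beta_k^*+1).$$

The product of these factors converges, which proves (20).

**Mutual information.** Let $k=\min(L-2,k_{\max})$ and $v=v_{L-1-k}$. Let $\mathcal A$ be the $k$ weight matrices between $v$ and $v_{L-1}$; they are independent of $v$. By data processing, the left side of (5) is at most $I(v;v_{L-1}\mid\mathcal A)$.

Run the clipped layers from $v$ with the same weights and noise, and call their outcome $o$. Bound $I(v;o)$ by the mean relative entropy from the density proportional to $\|\pi_k(v,o)\|_{L^2(v)}$. Jensen's inequality gives

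$$I(v;o)\le2\log\int\|\pi_k(v,o)\|_{L^2(v)}\,do\le2D_k+C\log N.$$

For the last step, insert a uniform rotation and use Gaussian replacement. This applies because $v$ is a vector of squared length $(1-\sigma^2)N$ plus independent noise $\sigma z$.

Let $J$ indicate that clipping acts in at least one of the $k$ layers. Each layer's input has squared length in $[N/2,2N]$ except with exponentially small probability. A fourth-moment bound for $\sum_if(g_i)^4$ then gives $\Pr(J=1)\lesssim k/N^2$. The two networks agree when $J=0$. The final noise is independent of $J$, so the capacity bound still applies when $J=1$. Conditioning on $J$ changes mutual information by at most $\log2$. Therefore

$$I(v;v_{L-1}\mid\mathcal A)\le I(v;o)+2\log2+\Pr(J=1)\,N\log(1/\sigma).$$

Together with (20), this proves (5). ∎

### Proof of the Corollary

If $\eta\to0$ and $N\le d^m$, then $L\lesssim\log d$, so Theorem 1 gives (3)⇒(2).

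A decoder that knows the weights can run the cascade, undo the signed permutation, and output zero if the resulting error would exceed one. Bounded convergence gives (2)⇒(1).

Let $I$ be the left side of (5). Theorem 2 gives $I/d\le C/\eta+o(1)$. The differential entropy of $s$ is at least $-d\log m$, and Gaussians maximize entropy at a given second moment. Applying this to the estimation error gives

$$\mathcal E_{\rm opt}\ge(2\pi e\,m^2)^{-1}e^{-2I/d}.$$

This proves (1)⇒(3).

For the last claim, let $I_i=I(s_i;x\mid\text{weights})$. Independence gives $\sum_iI_i\le I$. Let $p$ and $q$ be the posterior and prior densities of $s_i$, and put $H^2=\int(\sqrt p-\sqrt q)^2$. Then $H^2\le2$ and $\mathbb EH^2\le I_i$. By Cauchy–Schwarz, the posterior mean $\hat s_i$ satisfies $\hat s_i^2\le2(1+\int t^2p(t)\,dt)H^2$. A second application gives $\mathbb E\hat s_i^2\lesssim\sqrt{I_i}$. Hence $\mathcal E_{\rm opt}\ge1-C\sqrt{I/d}$, which tends to one when $\eta\to\infty$. ∎
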